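# Sparse Dynamical Systems: No Polynomial-Time Learner Attains the Minimax Regret if Learning Parity with Noise Requires Time $2^{n^{1/2+\varepsilon}}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

When each coordinate of a dynamical system uses only $d_0$ out of $d$ known features, reinforcement learning can achieve regret $\widetilde{\mathcal O}(\sqrt{d_0dK})$ over $K$ episodes. The known algorithms are computationally intractable, and it has been open whether they must be. We show that they must, assuming that Learning Parity with Noise (LPN) in dimension $n$ requires time $2^{n^\beta}$ for some $\beta>1/2$. We prove three results. (i) Under this assumption, and for $K$ a large polynomial in $d$, every polynomial-time learner has regret $\Omega(d\sqrt K)$ on systems with $d_0\le d\exp(-(\log d)^\kappa)$, for any $\kappa<2-1/\beta$. This is the regret of a learner that ignores sparsity. The resulting gap is $d^{o(1)}$, but exceeds every polylogarithm. The systems have horizon two, Gaussian noise and trivial planning, so the result also covers sparse linear bandits. (ii) Under a strong form of the negative-spike sparse PCA conjecture, regret $\Omega(d^{1-\varepsilon}\sqrt K)$ is unavoidable already for $d_0=\sqrt d$. (iii) If LPN is hard for polynomial time, no efficient learner has regret $\mathrm{poly}(d)\,\chi^{1-\varepsilon}\sqrt K$, where $\chi$ is the total variation of the noise density.

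## 1 Introduction

In model-based reinforcement learning (RL), an agent estimates the dynamics of a system while controlling it. In continuous spaces this requires structural assumptions. A popular one comes from the Sparse Identification of Nonlinear Dynamics (SINDy) framework [Brunton et al., 2016]. One fixes a large dictionary $\phi_h$ of $d$ candidate functions and assumes

$$s_{h+1}=W_h^\star\phi_h(s_h,a_h)+\eta_h, \tag{1}$$

where each row of $W_h^\star$ has at most $d_0$ non-zero entries.

Maran et al. [2025] showed that this assumption reduces the regret from order $d\sqrt K$ [Kakade et al., 2020] to order $\sqrt{d_0dK}$, which is minimax optimal up to logarithms. Their algorithm, like the sparse bandit algorithm of Abbasi-Yadkori et al. [2012], calls the online regression method SeqSEW [Gerchinovitz, 2013]. No efficient substitute for that method is known [Lattimore and Szepesvári, 2020, Section 23.5]. Maran et al. therefore run their experiments with a second algorithm, which has no regret guarantee. Can one algorithm have both the regret bound and a polynomial running time?

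We prove that it cannot, under a standard cryptographic assumption. Hardness results for sparse regression do not settle this question, for two reasons. First, a controller chooses its inputs and can repeat them, so it can average away any label noise that made a regression instance hard. Second, the regret bound already allows a factor $\sqrt d$. To contradict it by reduction to a dense problem, that problem must have dimension well above $\sqrt{d_0d}$.

Our construction handles both points. From LPN samples we build a nearly square matrix $X$ and a sparse vector $\theta$ such that $X\theta$ is *exactly* a vector of signs. No efficient algorithm that sees $X$ can tell these signs from independent coin tosses. An efficient learner then does no better than it would against a dense random parameter.

**Paper structure** Section 2 defines the setting and the hardness assumption. Section 3 presents the construction and the main theorem, followed by extensions to smaller sparsity and to non-Gaussian noise. Section 4 gives the consequences for practical algorithms. Related works are discussed in Appendix A, and all proofs are in Appendix C.

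## 2 Setting

The agent interacts with system (1) for $K$ episodes of $H$ steps. States lie in $\mathbb R^{p_{\mathcal S}}$ and actions in a set $\mathcal A$. The agent knows the features, the rewards $r_h(s,a)\in[0,1]$ and the law of the independent noise variables $\eta_h$. We write $BV(\chi)$ for the class of densities with total variation at most $\chi$.

**Value functions and regret** Let $V_1^\pi(s)$ be the expected total reward of policy $\pi$ from the initial state $s$, and let $V_1^*=\sup_\pi V_1^\pi$. If episode $k$ starts at $s_1^k$ and uses policy $\pi^k$, the regret is
$$R_K=\sum_{k=1}^K \big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

**Environment transition and sparsity** All our systems satisfy the following condition.

**Assumption 1.** *(Normalized sparse dynamics) We have $\|\phi_h(s,a)\|_2\le1$ everywhere. Each row of $W_h^\star$ has Euclidean norm at most $1$ and at most $d_0$ non-zero entries.*

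For subgaussian noise with density in $BV(\chi)$, the bound of Maran et al. [2025] is $\widetilde{\mathcal O}(H^2\chi p_{\mathcal S}\sqrt{d_0dK})$.

**Elementary systems** Our main theorem needs only a small subclass. We call a system *elementary* if it satisfies Assumption 1 with $H=2$ and $p_{\mathcal S}=1$, its action set is the unit ball of $\mathbb R^D$ for some $D\le d$, and

$$\phi_1(s,a)=M^\top a,\qquad \eta_1\sim\mathcal N(0,1),\qquad r_1=0,\qquad r_2(s,a)=\mathbf 1\{s>0\}.$$

Here $M\in\mathbb Q^{D\times d}$ is known. Put $w=M(W_1^\star)^\top$, so that $\|w\|_2\le 1$. Action $a$ produces the state $\langle a,w\rangle+\eta_1$ and has value $\Phi(\langle a,w\rangle)$, where $\Phi$ is the standard normal distribution function.

Since $0.24\le\Phi'\le0.4$ on $[-1,1]$, an elementary system is a sparse linear bandit on an ellipsoid, up to constant factors in the regret. It has $\chi<1$, so regret $\widetilde{\mathcal O}(\sqrt{d_0dK})$ is attainable with unlimited computation. Planning is trivial, since the best action is $w/\|w\|_2$.

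**Efficient learners** A learner is a randomized algorithm that receives $d_0$, $K$ and the known parts of the system, and then outputs actions. It is *efficient* if its total running time is polynomial in $K$ and in the length of this description. It may use any estimator, sparse or not.

States are presented through their binary expansions. An efficient learner reads polynomially many digits, which our reductions can sample with exponentially small total variation error. We absorb these errors in $o(1)$ terms.

**Hardness assumption** For $x,z\in\{0,1\}^n$, let $x\cdot z$ be their inner product over the integers. An *LPN sample* with secret $z$ and noise rate $\nu$ is a pair $(x,y)$, where $x$ is uniform and $y=x\cdot z+e \bmod 2$ for an independent $e\sim\mathrm{Bernoulli}(\nu)$.

A distinguisher receives either independent LPN samples with one uniformly random secret, or independent uniform pairs. Its *advantage* is the absolute difference between its acceptance probabilities in the two cases.

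**Assumption 2.** *(LPN requires time $2^{t(n)}$) For some rational $\nu\in(0,1/2)$, no randomized algorithm running in time $2^{t(n)}$ has advantage at least $1/10$ for all large $n$.*

The best known algorithms take time $2^{\Theta(n/\log n)}$ [Blum et al., 2003]. We mainly use $t(n)=n^\beta$ with $\beta>1/2$, an assumption already used in cryptography [Yu et al., 2019].

## 3 Lower Bound: Theoretical Foundation

The proof has three ingredients. The first is a small dictionary that represents each parity function exactly on most inputs. The second is an encoding that hides a vector of signs in a matrix, so that a sparse linear map recovers it. The third is a simulation that turns a low-regret learner into a distinguisher.

**Polynomial dictionary** The integer $x\cdot z$ is usually close to its mean. On a short window of integers, a low-degree polynomial can interpolate alternating signs. This observation is due to earlier work [Daniely, 2016; Alman and Williams, 2017]. We need it with a bound on the coefficients.

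**Lemma 1.** *Let $1\le\ell\le n$ and $N=\binom{n+\ell}{\ell}$. There is a map $\psi:\{0,1\}^n\to\{-1,0,1\}^N$, computable in time $\mathrm{poly}(N)$, with the following property. For every $z\in\{0,1\}^n$ there is $\lambda_z\in\mathbb R^N$ such that, for uniform $x$,*
$$\mathbb P\big(\lambda_z^\top\psi(x)\ne(-1)^{x\cdot z}\big)\le2e^{-\ell^2/(2n)},\qquad \|\lambda_z\|_2\le\max_x|\lambda_z^\top\psi(x)|\le2N^2.$$

On exceptional inputs the polynomial can be very large. We cancel these values with one additional feature per row. The coefficient of that feature is non-zero only when the row is exceptional, and this is the source of sparsity.

**Encoding** LPN noise affects a constant fraction of the labels, which is too many to cancel in the same way. We therefore encrypt each sign $m$ times and decode by majority. Composing majority with the polynomial of Lemma 1 would multiply its degree by $m$. We avoid this because a product of values of one parity function is another value of the same function. Majority decoding is thus a *linear* combination of parity values, and it needs no enlargement of the dictionary.

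Fix an integer $\tau\ge9$. Let $m$ be the least odd integer with $m\ge2\tau/(1-2\nu)^2$, and set

$$\ell=\lceil2\sqrt{nm}\rceil,\qquad N=\binom{n+\ell}{\ell},\qquad D=2^\tau N,\qquad d=D+N,\qquad d_0=2N. \tag{2}$$

Write the majority function on $\{-1,1\}^m$ as $g(u)=\sum_{J\subseteq[m]}\widehat g_J\prod_{j\in J}u_j$. Since $g$ is odd, $\widehat g_\emptyset=0$.

**Algorithm 1** SPARSE ENCODING OF A SIGN VECTOR

*Require:* samples $(x_{ij},y_{ij})$ for $i\in[D]$ and $j\in[m]$.

1. Draw $v$ uniformly from $\{-1,1\}^D$.
2. Set $c_{ij}=v_i(-1)^{y_{ij}}$ for all $i,j$.
3. For each $i$ and each non-empty $J\subseteq[m]$, set $x_{iJ}=\bigoplus_{j\in J}x_{ij}$.
4. Let $G\in\mathbb Q^{D\times N}$ have rows $G_i=\sum_{J\ne\emptyset}\widehat g_J\big(\prod_{j\in J}c_{ij}\big)\psi(x_{iJ})$.
5. Return $X=[\,G\;\;I_D\,]\in\mathbb Q^{D\times d}$ and $v$.

**Lemma 2.** *Suppose $\ell\le n$. Algorithm 1 runs in time $\mathrm{poly}(d)$, and its output satisfies $\|X\|_F\le d^2$.*

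*(i) On uniform samples, $v$ is uniform and independent of $X$.*

*(ii) On LPN samples, with probability at least $1-2^{-N}$ there is $\theta\in\mathbb R^d$ with*
$$X\theta=v,\qquad\|\theta\|_0\le d_0,\qquad\|\theta\|_2\le d^3.$$

**Simulation** The reduction knows $v$, although it does not know $\theta$. It can therefore answer any action of the learner, however adaptively chosen. Put $\Delta=\sqrt{D/(4K)}$ and consider the following *test*.

> Run the learner for $K$ episodes with $M=X/d^2$. Answer its first action $a^k$ in episode $k$ with the state $\Delta\langle a^k,v\rangle+\mathcal N(0,1)$. With $\bar a=K^{-1}\sum_ka^k$, accept with probability $Z=\frac12\big(1-\langle\bar a,v\rangle/\sqrt D\big)$.

**Lemma 3.** *Let $D\le d$ and $K\ge d^{11}$, and let $X\in\mathbb Q^{D\times d}$ satisfy $\|X\|_F\le d^2$.*

*(i) If $v$ is uniform on $\{-1,1\}^D$, the test accepts with probability at least $1/4$.*

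*(ii) Fix $v\in\{-1,1\}^D$. Suppose that $\|X\theta-v\|_2\le1/d$ for some $\theta$ with $\|\theta\|_0\le d_0$ and $\|\theta\|_2\le d^3$. Then $M=X/d^2$ and $W_1^\star=\Delta d^2\theta^\top$ define an elementary system. If the learner has $\mathbb ER_K\le D\sqrt K/50$ on this system, the test accepts with probability at most $1/12+o(1)$ as $d\to\infty$.*

**Regret bound** Combining the three lemmas gives our main result.

**Theorem 3.** *Suppose Assumption 2 holds with $t(n)=n^\beta$ for some $\beta\in(1/2,1)$. Fix $0<\kappa<2-1/\beta$ and an integer $c\ge11$. For every efficient learner and infinitely many $d$, there is an elementary system with sparsity*
$$d_0\le d\exp\big(-(\log d)^\kappa\big)$$
*on which, for $K=d^c$,*
$$\boxed{\mathbb E R_K\ge \frac{d\sqrt K}{100}.}$$
*If Assumption 2 holds with $t(n)=\varepsilon n/\log n$ for some $\varepsilon>0$, the same conclusion holds with $d_0\le d^{\,1-1/(\log\log d)^2}$.*

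Since $c$ can be arbitrarily large, lower-order terms cannot close the gap.

**Corollary 4.** *Suppose Assumption 2 holds with $t(n)=n^\beta$ for some $\beta\in(1/2,1)$. For any constants $C,\varepsilon>0$, no efficient learner satisfies*
$$\mathbb ER_K\le C\sqrt{d_0dK}\,\log^C(dK)+Cd^CK^{1/2-\varepsilon}$$
*on all elementary systems.*

The corollary also excludes the corresponding high-probability bounds, by taking failure probability $1/K$.

The rate in Theorem 3 is tight up to logarithms. The optimistic ridge algorithm of Abbasi-Yadkori et al. [2011], applied to the dense parameter $w$, has regret $\widetilde{\mathcal O}(d\sqrt K)$. On elementary systems its optimistic step maximizes a Euclidean norm over an ellipsoid, which is a trust-region problem solvable in polynomial time. At these sparsity levels, therefore, no efficient learner beats this dense algorithm by more than logarithmic factors in the worst case.

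### 3.1 Extension: polynomially small sparsity

The systems of Theorem 3 have $d_0=d^{1-o(1)}$. We can reach smaller sparsity, including the regime $d\approx d_0^2$ suggested by Maran et al. [2025], under a different and less established assumption.

**Assumption 5.** *(Negative-spike sparse PCA) Fix rationals $\alpha\in(0,1)$ and $0<\mu<\min(1,2\alpha)$. Let $d_0=\lfloor d^\alpha\rfloor$ and $D=\lfloor d^\mu\rfloor$. Draw $u\in\{-1,0,1\}^d$ uniformly among vectors with $d_0$ non-zero entries, and put $\bar u=(1,u)/\sqrt{d_0+1}$. No polynomial-time algorithm distinguishes, with advantage $1/10$ for all large $d$, between $D$ independent samples from*
$$\mathcal N(0,I_{d+1})\qquad\text{and from}\qquad\mathcal N\big(0,I_{d+1}-(1-d^{-7})\bar u\bar u^\top\big).$$

This is a strong form of the conjecture studied by Buhai et al. [2024] and Kelner et al. [2024]. It asks for hardness when the variance along the spike is as small as $d^{-7}$ and one coordinate of the support is known.

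**Theorem 6.** *Suppose Assumption 5 holds for $\alpha,\mu$, and fix an integer $c\ge11$. For every efficient learner and infinitely many $d$, there is an elementary system with $d_0=\lfloor d^\alpha\rfloor$ on which, for $K=d^c$,*
$$\boxed{\mathbb ER_K\ge\lfloor d^\mu\rfloor\sqrt K/50.}$$

If the assumption holds for all admissible $\mu$, this is a polynomial gap for every $\alpha\in(1/3,1)$. At $d_0=\sqrt d$, efficient learners need regret of order $d^{1-\varepsilon}\sqrt K$, while unrestricted learners achieve $\widetilde{\mathcal O}(d^{3/4}\sqrt K)$.

### 3.2 Extension: non-Gaussian noise

The bound of Maran et al. [2025] is also linear in $\chi$. We show that efficient learners cannot lower this exponent, even on systems where $\chi$ is statistically irrelevant.

**Theorem 7.** *Suppose that, for some $\nu\in(0,1/2)\cap\mathbb Q$, no polynomial-time algorithm has advantage $1/10$ against LPN for all large $n$. Fix an integer $c\ge2$ and put $\chi=4d^c$. There are families of systems, one for each large $d$, that satisfy Assumption 1 with $d_0=d$, $H=2$ and $p_{\mathcal S}=1$. They have two actions, i.i.d. initial states, and known zero-mean noise supported in $[-1,1]$ with density in $BV(\chi)$. Moreover:*

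*(i) A computationally unrestricted learner has $\mathbb ER_K=\mathcal O_\nu(d)$ on the whole family, for every $K$.*

*(ii) For every efficient learner and infinitely many $d$, some system in the family gives, at $K=\lfloor(\chi/(40d))^2\rfloor$,*
$$\boxed{\mathbb ER_K\ge(1-2\nu)K/16=\Omega_\nu\big(\chi\sqrt K/d\big).}$$

Taking $c$ large excludes every efficient guarantee of the form $\mathrm{poly}(d)\,\chi^{1-\varepsilon}\sqrt K$.

## 4 Lower Bound: Practical Consequences

A natural route to a practical algorithm is to replace SeqSEW with a fast regression method, such as the Lasso or the thresholded least squares used by SINDy. Under its hypothesis, Corollary 4 shows that no such replacement preserves the regret bound for arbitrary dictionaries. Changing the exploration rule or the planner does not help either. Our encoding also answers the question about SeqSEW directly.

**Proposition 8.** *Under the first hypothesis of Theorem 3, fix $0<\kappa<2-1/\beta$. For every polynomial-time online forecaster and infinitely many $d$, there is a noiseless sequence $y_t=\boldsymbol x_t^\top\theta\in\{-1,1\}$ of length $T\in[d/2,d]$ with*
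$$\|\boldsymbol x_t\|_2\le1,\qquad\|\theta\|_2\le d^5,\qquad\|\theta\|_0\le d\exp\big(-(\log d)^\kappa\big),$$
*on which $\mathbb E\sum_t(y_t-\widehat y_t)^2\ge T/4$. This holds even if all inputs $\boldsymbol x_t$ are revealed in advance.*

On the same sequences, SeqSEW has loss $\widetilde{\mathcal O}(\|\theta\|_0)=o(T)$.

## 5 Conclusions

If LPN requires time $2^{n^\beta}$ for some $\beta>1/2$, the minimax regret for sparse dynamical systems and sparse linear bandits cannot be attained in polynomial time. The obstruction lies in estimation, since it appears in systems where planning is trivial. An efficient algorithm with the $\sqrt{d_0dK}$ guarantee needs further restrictions, for instance on the dictionary or on the range of sparsity.

Two questions remain open. We obtain a polynomial gap only under Assumption 5, and not from LPN. Also, none of our results excludes an efficient algorithm with regret $\widetilde{\mathcal O}(\sqrt{d_0dK})$ when $d_0\le d^{1/3}$.

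## A Related Works

**Sparse bandits and sparse dynamics** Abbasi-Yadkori et al. [2012] obtained the rate $\sqrt{d_0dK}$ for bandits, and Maran et al. [2025] extended it to model (1). Lattimore and Szepesvári [2020, Chapter 24] give the matching statistical lower bound. They also give the dense lower bound on the ball, of which Lemma 3(i) is a Bayesian version. Efficient sparse algorithms use additional structure, such as a well-conditioned exploration distribution [Hao et al., 2020]. To our knowledge, no earlier result excludes the rate $\widetilde{\mathcal O}(\sqrt{d_0dK})$ for all efficient learners on instances with tractable optimistic planning.

**Hardness of sparse regression** Zhang et al. [2014] proved a computational gap for estimators that must return a sparse vector. Gupte et al. [2024] related sparse regression to lattice problems. Foster et al. [2016] and Cao et al. [2026] study an online model in which only a few features can be observed per round, a restriction we do not impose.

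The closest results are those of Buhai et al. [2024] and Kelner et al. [2024]. They derive a quadratic sample gap for unrestricted predictors from negative-spike sparse PCA, which is already evidence against an efficient SeqSEW. Theorem 6 uses their idea of regressing one coordinate on the others. Theorem 3 rests on LPN instead, and both theorems allow adaptively chosen inputs.

**Techniques** Deriving hardness of learning from a decryption function goes back to Kearns and Valiant [1994]. Encrypting a codeword with LPN samples is standard [Gilbert et al., 2008]. The interpolation in Lemma 1 appears in the work of Daniely [2016] on halfspaces and of Alman and Williams [2017] on matrix rigidity. Treating gross errors as a sparse unknown is classical [Candès and Tao, 2005]. Our step is to combine these ideas with the linear expansion of the decoder, obtaining the exact and nearly square representation of Lemma 2. The periodic noise of Theorem 7 is in the spirit of Bruna et al. [2021].

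**Computational gaps in RL** Kane et al. [2022] prove a gap for linear optimal value functions. Golowich et al. [2024] use LPN to separate exploration from regression in block MDPs. Neither work concerns the benefit of sparsity in model (1).

## B Notation

| Symbol | Meaning |
|---|---|
| $d,\ d_0$ | Number of features and sparsity |
| $H,\ K,\ R_K$ | Horizon, number of episodes and regret |
| $\chi$ | Bound on the total variation of the noise density |
| $n,\ z,\ \nu$ | LPN dimension, secret and noise rate |
| $\psi,\ \ell,\ N$ | Polynomial dictionary, its degree and its length |
| $\tau,\ m$ | Compression parameter and number of repetitions |
| $D$ | Action dimension and number of encoded signs |
| $X,\ v,\ \theta$ | Encoding matrix, sign vector and sparse preimage |
| $\Delta$ | Signal scale $\sqrt{D/(4K)}$ |

## C Proofs

**Proof of Lemma 1.** Let $\psi(x)$ list the characters $(-1)^{x\cdot y}$ for all $y\in\{0,1\}^n$ of Hamming weight at most $\ell$. There are at most $N$ of them, and we pad the list with zeros.

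Let $q$ be the Hamming weight of $z$ and put $b=\lceil(q-\ell)/2\rceil$. Define the polynomial
$$P(t)=(-1)^b\sum_{j=0}^{\ell}(-2)^j\binom{t-b}{j}.$$
For an integer $t\in[b,b+\ell]$, the binomial theorem gives $P(t)=(-1)^b(1-2)^{t-b}=(-1)^t$. This window contains every integer within $\ell/2$ of $q/2$. The variable $x\cdot z$ is a sum of $q\le n$ fair bits, so Hoeffding's inequality gives
$$\mathbb P\big(P(x\cdot z)\ne(-1)^{x\cdot z}\big)\le2e^{-\ell^2/(2n)}.$$

For integers $0\le t\le q$ we have $|t-b|\le n$. Hence $\big|\binom{t-b}{j}\big|\le\binom{n+j}{j}\le N$ for $j\le \ell$. Since $N\ge\binom{2\ell}{\ell}\ge2^\ell$, it follows that $|P(t)|\le2^{\ell+1}N\le2N^2$.

The function $x\mapsto P(x\cdot z)$ has degree at most $\ell$, so its Fourier expansion uses only characters listed in $\psi$. Let $\lambda_z$ consist of its Fourier coefficients, padded with zeros. Parseval's identity gives $\|\lambda_z\|_2\le\max_x|P(x\cdot z)|$. □

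**Proof of Lemma 2.** From $2\sqrt{nm}\le\ell\le n$ we get $m\le\ell$, and so $2^m\le N$. Also $n\le N$. This gives the claimed running time.

By Parseval and Cauchy–Schwarz,
$$\sum_J|\widehat g_J|\le2^{m/2}\le\sqrt N. \tag{3}$$
Thus $\|G_i\|_2\le N$, and $\|X\|_F^2\le D(N^2+1)\le d^4$.

*(i)* If the pairs $(x_{ij},y_{ij})$ are uniform, then the pairs $(x_{ij},c_{ij})$ are uniform for every value of $v$. The matrix $X$ is a function of the latter pairs, so it is independent of $v$.

*(ii)* Fix the secret $z$, and let $e_{ij}$ be the noise bits. Define
$$\theta=(\lambda_z,\ v-G\lambda_z)\in\mathbb R^N\times\mathbb R^D.$$
Then $X\theta=v$. By (3) and Lemma 1, $|G_i^\top\lambda_z|\le2N^{5/2}$ for each $i$. Since $N\le d/512$,
$$\|\theta\|_2\le2N^2+\sqrt D\,(1+2N^{5/2})\le5\sqrt D\,N^{5/2}\le d^3.$$

It remains to bound the support. Call row $i$ *good* if both of the following hold:

- fewer than $m/2$ of the bits $e_{i1},\dots,e_{im}$ equal $1$;
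- $\lambda_z^\top\psi(x_{iJ})=(-1)^{x_{iJ}\cdot z}$ for every non-empty $J\subseteq[m]$.

We have $(-1)^{x_{iJ}\cdot z}=\prod_{j\in J}(-1)^{x_{ij}\cdot z}$ and $c_{ij}(-1)^{x_{ij}\cdot z}=v_i(-1)^{e_{ij}}$. On a good row, therefore,
$$G_i^\top\lambda_z=\sum_{J\ne\emptyset}\widehat g_J\prod_{j\in J}\big(v_i(-1)^{e_{ij}}\big)=g\big(v_i(-1)^{e_{i1}},\dots,v_i(-1)^{e_{im}}\big)=v_i.$$
So $v-G\lambda_z$ vanishes on all good rows.

By Hoeffding's inequality, the first condition fails with probability at most $e^{-m(1-2\nu)^2/2}\le e^{-\tau}$. Each $x_{iJ}$ with $J\neq\emptyset$ is uniform. By Lemma 1 and a union bound, the second condition fails with probability at most
$$2^{m+1}e^{-\ell^2/(2n)}\le2^{m+1}e^{-2m}\le e^{-m}\le e^{-\tau}.$$

The expected number of bad rows is thus at most $2N(2/e)^\tau\le N/6$, because $\tau\ge9$. Given $z$, the rows are independent. By Chernoff's bound, there are more than $N$ bad rows with probability at most $(e/6)^N\le2^{-N}$. Outside this event, $\|\theta\|_0\le2N=d_0$. □

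### C.1 Regret bound

**Proof of Lemma 3.** For $u\in\mathbb R^D$, let $Q_u$ be the law of the transcript $\mathcal H$ of actions and states when the learner receives $M$ and action $a$ is answered by $\Delta\langle a,u\rangle+\mathcal N(0,1)$. The chain rule for relative entropy gives
$$\mathrm{KL}(Q_u\|Q_{u'})=\frac{\Delta^2}{2}\,\mathbb E_{Q_u}\sum_{k=1}^K\langle a^k,u-u'\rangle^2. \tag{4}$$

*(i)* Let $v^{(i)}$ be $v$ with its $i$-th coordinate replaced by zero, and let $\widehat v=\mathbb E[v\mid\mathcal H]$. Then
$$\tfrac12\mathbb E\widehat v_i^{\,2}\le I(v_i;\mathcal H)\le I\big(v_i;\mathcal H\mid v^{(i)}\big)\le\mathbb E\,\mathrm{KL}(Q_v\|Q_{v^{(i)}})=\frac{\Delta^2}{2}\mathbb E\sum_k(a_i^k)^2.$$
The first step is Pinsker's inequality. The second uses the independence of $v_i$ and $v^{(i)}$. The third holds because mutual information is at most the average relative entropy to any fixed reference law. The last is (4).

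Summing over $i$ and using $\|a^k\|_2\le1$ gives $\mathbb E\|\widehat v\|_2^2\le\Delta^2K=D/4$. Since $\bar a$ is a function of $\mathcal H$ with norm at most one,
$$\mathbb E\langle\bar a,v\rangle=\mathbb E\langle\bar a,\widehat v\rangle\le\sqrt D/2.$$
Hence $\mathbb EZ\ge1/4$.

*(ii)* We have $\|M\|_F\le1$ and $\|W_1^\star\|_2\le d^5\sqrt{D/(4K)}\le1$. The system is therefore elementary, with $w=\Delta X\theta$, and its transcript has law $Q_{X\theta}$. For every action $a$,
$$\|w\|_2-\langle a,w\rangle\ge\Delta\big(\sqrt D-\langle a,v\rangle-2/d\big).$$
Using $\Phi'\ge0.24$ on $[-1,1]$ and $2K\Delta\sqrt D=D\sqrt K$, we obtain
$$\mathbb ER_K\ge0.24\,D\sqrt K\,\big(\mathbb E_{Q_{X\theta}}Z-1/d\big).$$
The regret hypothesis then gives $\mathbb E_{Q_{X\theta}}Z\le1/12+1/d$.

The test generates its transcript from $Q_v$. By (4), $\mathrm{KL}(Q_v\|Q_{X\theta})\le D/(8d^2)=o(1)$. Since $Z\in[0,1]$, Pinsker's inequality gives $\mathbb E_{Q_v}Z\le1/12+o(1)$. □

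**Proof of Theorem 3.** We first choose $\tau$. In (2) we have $\ell=\Theta_\nu(\sqrt{n\tau})$. If $\tau=o(n)$, then $\ell\le n$ for large $n$, and
$$\ell\log2\le\log d=\mathcal O\big(\ell\log(2en/\ell)\big),\qquad d/d_0\ge2^{\tau-1}. \tag{5}$$

For $t(n)=n^\beta$, choose a rational $\gamma\in(0,2\beta-1)$ with $2\gamma/(1+\gamma)>\kappa$. This is possible because $2\gamma/(1+\gamma)\to2-1/\beta$ as $\gamma\to2\beta-1$. Set $\tau=\lceil n^\gamma\rceil$. By (5),
$$\log d=\mathcal O\big(n^{(1+\gamma)/2}\log n\big)=o(t(n)),\qquad(\log d)^\kappa=o(\tau).$$
Thus $d_0\le d\exp(-(\log d)^\kappa)$ for large $n$.

For $t(n)=\varepsilon n/\log n$, set $\tau=\lceil n/\log^3n\rceil$. Then
$$\log d=\mathcal O\big(n\log\log n/\log^{3/2}n\big)=o(t(n)),\qquad\log\log d\sim\log n.$$
Hence $\log(d/d_0)/\log d=\Omega\big(1/(\log^{3/2}n\,\log\log n)\big)$, which exceeds $1/(\log\log d)^2$ for large $n$.

In either case, suppose that an efficient learner has $\mathbb ER_K<d\sqrt K/100$ on all elementary systems with the parameters (2), for all large $n$. Since $d\le2D$, its regret is at most $D\sqrt K/50$.

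Given samples, run Algorithm 1 and then the test. On uniform samples, Lemmas 2(i) and 3(i) give acceptance probability at least $1/4-o(1)$. On LPN samples, Lemmas 2(ii) and 3(ii) give at most $1/12+2^{-N}+o(1)$. The advantage is at least $1/6-o(1)$.

The running time is $\mathrm{poly}(d,K)=2^{\mathcal O(\log d)}=2^{o(t(n))}$, contradicting Assumption 2. So the lower bound holds for infinitely many $n$, and hence for infinitely many $d$. □

**Proof of Corollary 4.** Apply Theorem 3 with any admissible $\kappa$ and an integer $c\ge\max(11,C/\varepsilon)$. On its systems, with $K=d^c$, both terms of the proposed bound are $o(d\sqrt K)$. □

**Proof of Proposition 8.** Use the parameters from the first part of Theorem 3 and run Algorithm 1. Give the forecaster the rows of $X/d^2$ as inputs and the coordinates of $v$ as labels, so that $T=D$. Clip its predictions to $[-1,1]$, which cannot increase the loss. Accept with probability $(4D)^{-1}\sum_t(v_t-\widehat y_t)^2$.

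On uniform samples, $v_t$ is a fair sign independent of $\widehat y_t$, so the acceptance probability is at least $1/4$. On LPN samples, with probability at least $1-2^{-N}$ the sequence satisfies the conditions of the proposition, with parameter $d^2\theta$. If the expected loss were below $T/4$ on all such sequences for all large $n$, the acceptance probability would be at most $1/16+2^{-N}$. This contradicts Assumption 2. □

### C.2 Extensions

**Proof of Theorem 6.** Write the samples as $(Y_{i0},Y_i)\in\mathbb R\times\mathbb R^d$ for $i\in[D]$. Set $v_i=\operatorname{sign}(Y_{i0})$, and let $X$ have rows $Y_i/|Y_{i0}|$.

Under either hypothesis, $Y_{i0}$ has variance at least $1/2$. Since $D=o(d)$, with probability $1-o(1)$ we have $\min_i|Y_{i0}|\ge1/d$. By Markov's inequality, $\sum_i\|Y_i\|_2^2\le d^2/4$ also holds with probability $1-o(1)$. On these events, $\|X\|_F\le d^2/2$.

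Under the isotropic hypothesis, $v$ is uniform and independent of $X$. Under the spiked hypothesis,
$$Y_{i0}+\langle Y_i,u\rangle=\sqrt{d_0+1}\;d^{-7/2}\zeta_i,$$
where the $\zeta_i$ are independent standard normal variables. Take $\theta=-u$. With probability $1-o(1)$,
$$\|v-X\theta\|_2\le d\cdot\sqrt{d_0+1}\;d^{-7/2}\cdot2\sqrt D=o(1/d).$$

Round the entries of $X$ to multiples of $d^{-4}$. This preserves the independence in the isotropic case, and it changes $X$ and $X\theta$ by $o(1/d)$ in norm. Reject if $\|X\|_F>d^2$, and otherwise run the test.

If the theorem failed for all large $d$, Lemma 3 would give this polynomial-time procedure advantage at least $1/6-o(1)$. This contradicts Assumption 5. □

**Proof of Theorem 7.** Put $n=d-1$, $L=d^c$ and $\rho=1/2-\nu$.

*The systems.* The initial state is a uniform integer in $\{0,\dots,2^n-1\}$, with binary digits $x$. For $a\in\{0,1\}$ and $z\in\{0,1\}^n$, define
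$$\phi_1=\frac{(x,a)}{\sqrt d},\qquad W_1^\star=\frac{\sqrt d}{2L}(z,1),\qquad\eta_1=\frac{2B+e+U-\nu}{2L}.$$
Here $B,e,U$ are independent, $e\sim\mathrm{Bernoulli}(\nu)$, and $U$ is uniform on $(-1/2,1/2)$. The integer $B$ has probability mass function $p(b)\propto\max(L-|b|,0)^2$.

Assumption 1 holds, and the noise has mean zero and lies in $[-1,1]$. Its density is piecewise constant with heights that sum to $2L$, so its total variation is at most $4L=\chi$.

The integer nearest to $2Ls_2+\nu$ is
$$Y=x\cdot z+a+e+2B.$$
Set $r_1=0$ and $r_2=\mathbf 1\{Y\text{ is even}\}$. The action $a=x\cdot z\bmod2$ has value $1/2+\rho$, and the other action has value $1/2-\rho$.

*(i)* Each episode reveals the LPN sample $(x,\,Y-a\bmod2)$. Let the learner act according to a secret that agrees with the most samples so far. The true secret agrees with a sample with probability $1/2+\rho$, and any other secret with probability $1/2$. By Hoeffding's inequality and a union bound, the chosen secret is wrong after $k$ samples with probability at most $\min(1,2^ne^{-k\rho^2/2})$. Summing over $k$ gives regret $\mathcal O(n/\rho^2)$.

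*(ii)* Given a sample $(x,y)$ for each episode, simulate that episode with the initial state whose digits are $x$ and the next state $(y+a+2B+U-\nu)/(2L)$. Accept if the average reward exceeds $1/2+\rho/4$. On uniform samples the rewards are independent fair bits, so this procedure accepts with probability $o(1)$.

On LPN samples, the true system is obtained from the simulation by replacing $B$ with $B+j$, where $j=(x\cdot z+e-y)/2$. This is an integer in $[0,d/2]$ that does not depend on the actions. Since $\sum_b\max(L-|b|,0)^2\ge2L^3/3$,
$$\sum_b\big(\sqrt{p(b)}-\sqrt{p(b-1)}\big)^2\le\frac{2L}{2L^3/3}=\frac3{L^2}.$$
By the triangle inequality, the same sum for a shift by $j$ is at most $d^2/L^2$.

This squared Hellinger distance is subadditive over product measures, and its square root bounds total variation. Conditioning on $z$ and on all $x$ and $e$, the simulated and true interactions are therefore within total variation distance $d\sqrt K/L\le1/10$.

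Suppose that $\mathbb ER_K<\rho K/8$ for every $z$ and all large $d$. In the true system, Markov's inequality gives $R_K\le\rho K/2$ with probability at least $3/4$. The total reward equals $(1/2+\rho)K-R_K$ plus a martingale with increments bounded by one. By Azuma's inequality, the average reward then exceeds $1/2+\rho/4$ with probability at least $3/4-o(1)$.

The simulation thus accepts LPN samples with probability at least $3/4-1/10-o(1)$. It runs in time polynomial in $n$, which contradicts the hypothesis. □
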